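# Maximizing Agreements in MapReduce: The Cost of Beating the Linear Program

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Every signed graph has a clustering that agrees with half of its edges. We study how many MapReduce rounds it takes to guarantee more than half of the optimum when each machine has memory $n^\delta$, for a constant $\delta<1$. Our answer covers all maximum constraint satisfaction problems of fixed arity and alphabet.

Every constant ratio below that of the basic linear program takes $O(1)$ rounds. Every constant ratio below that of the basic semidefinite program takes $O(\log\log n)$ rounds; this gives $0.766$ for agreements and $0.878$ for Max-Cut. The algorithms are randomized with almost linear total memory, or deterministic with polynomial total memory.

Assuming the one-cycle versus two-cycles conjecture, polynomially many machines cannot reach any constant ratio above that of the linear program in $o(\log\log n)$ rounds. This bound does not assume component stability. It comes from an unconditional equivalence: for algorithms that work for every $\delta$ with polynomially many machines, each ratio strictly between the two relaxations is as hard as multiplying $\log n$ permutations, and no harder.

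**Keywords:** Correlation clustering; Constraint satisfaction; Massively parallel computation.

## 1. INTRODUCTION

In correlation clustering [5], the edges of a graph are marked positive or negative. A partition of the nodes agrees with a positive edge if it keeps the endpoints together, and with a negative edge if it separates them.

Chierichetti, Dalvi, and Kumar [11] showed that on complete graphs, disagreements can be approximately minimized in a few MapReduce rounds. For general graphs they proved that bounded degree makes the problem no easier, and they suggested several heuristics. One suggestion was to maximize agreements instead. For that objective the ratio $1/2$ is trivial, while semidefinite programming gives $0.766$ sequentially [10, 31].

How many rounds does it take to beat $1/2$? If a machine has memory $\Theta(n)$, it can hold a representative sample of the edges. The question therefore concerns machines of memory $n^\delta$, which cannot even hold a clustering.

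The same question arises for Max-Cut and for every other maximum constraint satisfaction problem (CSP). Each CSP has a basic linear program (LP) and a basic semidefinite program (SDP), with integrality ratios $\alpha_{\rm LP}\le\alpha_{\rm SDP}$. Under the Unique Games Conjecture, $\alpha_{\rm SDP}$ is the limit of polynomial-time approximation [27].

**Our results.** Fix a CSP of constant arity and alphabet, a constant ratio $\alpha$, and a constant $\delta\in(0,1)$. Instances have $n$ variables and $m$ constraints, and there are polynomially many machines of memory $O(n^\delta)$.

(i) If $\alpha<\alpha_{\rm SDP}$, then $O(\log\log n)$ rounds suffice (Theorem 6). If $\alpha<\alpha_{\rm LP}$, then $O(1)$ rounds suffice (Theorem 7). Both algorithms are randomized with total memory $O(m)+n^{1+o(1)}$, or deterministic with polynomial total memory.

(ii) If $\alpha>\alpha_{\rm LP}$ and the one-cycle versus two-cycles conjecture holds, then $o(\log\log n)$ rounds do not suffice, even to estimate the optimum (Theorem 11). Nothing is assumed about how the algorithm works.

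(iii) If $\alpha_{\rm LP}<\alpha<\alpha_{\rm SDP}$, then $\alpha$-approximation is equivalent to multiplying $\log n$ permutations of $n$ points (Theorem 12). This needs no conjecture. It concerns algorithms that exist for every $\delta$, and round bounds with $r(n^2)=O(r(n))$.

For example, (iii) turns a constant-round $0.501$-approximation for Max-Cut into a constant-round $0.878$-approximation. It also turns it into constant-round algorithms approaching $\alpha_{\rm SDP}$ for every other CSP.

For correlation clustering, the conjecture implies that every ratio in $(1/2,0.766]$ has optimal round bound $\log\log n$, up to constants. The lower bound holds even if the graph has a clustering with no disagreements at all (Corollary 13).

The difficulty in the lower bound is that an approximation algorithm may ignore any small part of its input, including the part where a reduction hides its instance. We take two lifts of one high-girth instance, with very different optima, and move from one to the other by small rewirings. Some rewiring must change the algorithm's behavior by an inverse polynomial amount. We then write a product of $\Omega(\log n)$ permutations along a tree of the instance, so that the product decides whether this rewiring has occurred.

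The matching algorithm solves the SDP with a constant number of power iterations, each of logarithmic length. During a power iteration, a coordinate retires once it has accumulated enough mass. Long stretches of this process can be executed in a constant number of rounds.

## 2. RELATED WORK

Three lines of work bear on ours: scalable clustering, relaxations of CSPs, and conditional lower bounds for MapReduce.

On complete graphs, a constant number of rounds gives a constant approximation for disagreements [12]. On general graphs, Ahn et al. [2] maximize agreements in a stream, using memory nearly linear in $n$. García-Soriano and Miyauchi [16] give a recent analysis of SDP rounding for this objective. The distributed algorithms of [9, 22] for general graphs with short messages reach ratio $1/2$ or $1/2-\epsilon$ for Max-Cut or agreements. We know of no published algorithm that beats $1/2$ by a constant for either problem on general graphs in $o(\log n)$ rounds with memory $n^\delta$.

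Raghavendra [27] identified the role of the basic SDP; for Max-Cut, a recent preprint [26] proves the matching hardness without the Unique Games Conjecture. Our rounding is the variable folding of Raghavendra and Steurer [28], and Lemma 3 is a version of their robustness theorem. The fast solvers of [3, 30] make logarithmically many successive updates, each involving a matrix exponential. Removing the coordinates on which an eigenvector is large goes back to Trevisan [32]. Fei and Rubinfeld [15] use the Max-Cut SDP to analyze walks of logarithmic length in bipartiteness testing.

The basic LP is already known to be the threshold for constant-time algorithms [35] and for multi-pass streaming in small space [14]. Theorem 7 is the MapReduce counterpart of those algorithms. Lemma 8 combines the usual random blow-up of a gap instance with the correspondence between LP solutions and graph covers [33].

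A superconstant unconditional round bound for a problem in P would separate P from NC$^1$ [29]. Lower bounds therefore rest on the cycle conjecture [25, 29, 34]. Ghaffari, Kuhn, and Uitto [17] transfer distributed lower bounds to *component-stable* algorithms, whose output on a connected component does not depend on the other components. This restriction can weaken algorithms [13], and it excludes choosing the best of several runs. Azarmehr et al. [4] avoid it for metric spanning trees by relabeling the input at random and measuring output probabilities. We borrow that device. The commutator in Theorem 9 follows ideas of Barrington [6] and Miles [24].

## 3. BACKGROUND

Fix integers $k,q\ge2$ and a set $\Gamma$ of predicates $[q]^k\to\{0,1\}$, none identically zero.

DEFINITION 3.1 (MAXIMUM CSP). *An instance $\mathcal I$ of $\Gamma$ has $n$ variables and $m\le{\rm poly}(n)$ constraints. Constraint $e$ applies a predicate $\phi_e\in\Gamma$ to distinct variables $v_{e,1},\dots,v_{e,k}$ and has weight $w_e\ge0$. The weights sum to $1$. The value of an assignment is the weight it satisfies, and ${\rm opt}(\mathcal I)$ is the largest value.*

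A random assignment shows that ${\rm opt}\ge q^{-k}$. An *$\alpha$-approximation* outputs an assignment of value at least $\alpha\cdot{\rm opt}$. An *$\alpha$-estimator* outputs a number in $[\alpha\cdot{\rm opt},{\rm opt}]$. Each must succeed with probability at least $2/3$.

For a distribution $\mu$ on $[q]^k$, write $\mu(\phi)=\Pr_{x\sim\mu}[\phi(x)=1]$. Let $\Psi(\mu)$ be the $kq\times kq$ matrix with entries
$$\Psi(\mu)_{(j,a),(j',a')}=\Pr_{x\sim\mu}[x_j=a,\ x_{j'}=a'].$$
The map $\Psi$ extends linearly to signed measures.

Both relaxations maximize $\sum_e w_e\mu_e(\phi_e)$ over distributions $\mu_e$.

- The *basic LP* requires distributions $p_v$ on $[q]$ such that the $j$th marginal of $\mu_e$ is $p_{v_{e,j}}$.
- The *basic SDP* requires vectors $b_{v,a}$ such that the $kq$ vectors of each constraint $e$ have Gram matrix $\Psi(\mu_e)$.

The SDP is often written with an additional unit vector $b_0$. This changes nothing, since $\sum_a b_{v,a}$ is such a vector within each connected component. Denote the optima by ${\rm lp}$ and ${\rm sdp}$, and put
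$$\alpha_{\rm LP}=\inf_{\mathcal I}\frac{{\rm opt}(\mathcal I)}{{\rm lp}(\mathcal I)},\qquad \alpha_{\rm SDP}=\inf_{\mathcal I}\frac{{\rm opt}(\mathcal I)}{{\rm sdp}(\mathcal I)}.$$
For Max-Cut, $\alpha_{\rm LP}=1/2$ and $\alpha_{\rm SDP}>0.878$ [18].

We use the standard massively parallel model of MapReduce [19, 21, 29]. There are ${\rm poly}(n)$ machines. In a round, each stores, sends, and receives $O(n^\delta)$ words of $O(\log n)$ bits. A weight occupies $O(1)$ words, and resource bounds hold on all inputs. The model permits arbitrary, non-uniform local computation, although the algorithms of Section 4 are uniform and run in polynomial time.

Sorting, prefix sums, aggregation by key, and making polynomially many copies of the data take $O(1)$ rounds [19]. In particular, an approximation yields an estimator. Hidden constants may depend on $\Gamma$, $\alpha$, and $\delta$.

CONJECTURE 3.2 (CYCLE CONJECTURE). *For no constant $\delta<1$ can a randomized algorithm in this model distinguish one cycle of length $n$ from two cycles of length $n/2$ in $o(\log n)$ rounds.*

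The problem Compose asks for the product of $\lceil\log_2N\rceil$ permutations of $[N]$, given as tables. Multiplying in pairs solves it in $O(\log\log N)$ rounds.

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm.

## 4. ALGORITHMS

Let $\epsilon>0$ be a small constant. We first make the instance unweighted, changing the value of every assignment by at most $\epsilon$. The randomized algorithm samples $O(n)$ constraints according to their weights. This succeeds with high probability, by Hoeffding's inequality and a union bound over the $q^n$ assignments. The deterministic algorithm takes $\lfloor w_em/\epsilon\rfloor$ copies of each constraint $e$.

In the constructions and lemmas below, $m$ and ${\rm opt}$ refer to the unweighted instance.

### 4.1 A parallel SDP algorithm

We bound the degrees with expanders, as in the reduction of [11, Theorem 5]. An *occurrence* is a pair $o=(e,j)$. The occurrences of one variable form its *cloud*. Join each cloud by an explicit expander [20], whose edges we call *links*. For absolute constants $d_0,c_0$, the degrees are at most $d_0$, and any vectors $b_o$ on a cloud, with mean $\bar b$, satisfy
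$$\sum_o\|b_o-\bar b\|^2\le c_0\sum_{\text{links }oo'}\|b_o-b_{o'}\|^2.\tag{1}$$

An *index* is a pair $(o,a)$ with $a\in[q]$, so there are $N=kqm$ indices. In the *index graph*, two indices are adjacent if they belong to the same constraint or to linked occurrences. Its degrees are at most a constant $\Delta\ge2$.

For a symmetric $N\times N$ matrix $X$, let $X[e]$ be the block of constraint $e$. Fix a large constant $K$ and define
$$\psi(Z)=\sqrt{K^{-2}+K^2\|Z\|^2},\qquad f_e(Z)=\max_\mu\big\{\mu(\phi_e)-\psi(Z-\Psi(\mu))\big\},$$
$$\mathcal E(X)=\sum_{\text{links }oo'}\sum_a\big(X_{oa,oa}+X_{o'a,o'a}-2X_{oa,o'a}\big).$$
Over $X\succeq0$, we maximize
$$F(X)=\sum_ef_e(X[e])-K\mathcal E(X).$$

The function $\psi$ is convex, and its gradient is $K^3$-Lipschitz with norm at most $K$. Each $f_e$ is concave, being a partial maximum of a jointly concave function. Let $\mu$ attain the maximum at $Z$, and put $G_e=-\nabla\psi(Z-\Psi(\mu))$. Keeping $\mu$ fixed gives
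$$f_e(Z+Z')\ge f_e(Z)+\langle G_e,Z'\rangle-K^3\|Z'\|^2/2.$$
This forces every supergradient at $Z$ to equal $G_e$. Hence $F$ is differentiable, and
$$0\ \ge\ F(X+X')-F(X)-\langle\nabla F(X),X'\rangle\ \ge\ -\frac{K^3}2\sum_e\|X'[e]\|^2.\tag{2}$$
Off the diagonal, $\nabla F(X)$ is supported on the index graph. Its absolute row sums are at most $\Lambda=K(kq+2d_0)$.

A top eigenvector of the gradient may be concentrated on a few indices, in which case it improves $F$ very little. Removing such eigenvectors one after another is too slow. The subroutine Grow removes their large coordinates while a single power iteration is running.

In Grow, $P_t$ is the coordinate projection onto the set $L_t$ of live indices. The matrices $R_t$ are *probes*. The deterministic algorithm uses $R_t=I$. The randomized algorithm uses independent normalized random sign matrices with $O(\log n)$ columns.

**Algorithm 1** Grow$(H,\gamma)$

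1. $\beta\leftarrow\gamma/4$; $\ \eta\leftarrow\beta/4$; $\ \sigma\leftarrow\beta^2/4$; $\ A\leftarrow I+\eta(H-\beta I)$
2. $T\leftarrow$ the least integer with $\sigma(1+\eta\beta)^T>\sqrt{2N}$
3. $W_0\leftarrow\sigma I$; $\ L_0\leftarrow[N]$; $\ Y\leftarrow0$
4. **for** $t=0,\dots,T-1$ **do**
5. $\quad Y\leftarrow Y+(W_tR_t)(W_tR_t)^\top$
6. $\quad L_{t+1}\leftarrow\{i:Y_{ii}<1\}$
7. $\quad W_{t+1}\leftarrow P_{t+1}AW_t$
8. **return** $Y$

The outer loop uses $\gamma=1/(2K\Lambda kq)$ and two small constant step sizes $\tau,\tau'$.

**Algorithm 2** Solve

1. $X\leftarrow0$
2. **loop**
3. $\quad G\leftarrow\nabla F(X)$
4. $\quad$ **if** $\langle G,X\rangle\le-m/(2K)$ **then** $X\leftarrow(1-\tau')X$
5. $\quad$ **else**
6. $\qquad Y\leftarrow$ Grow$(G/\Lambda,\gamma)$
7. $\qquad$ **if** $\langle G,Y\rangle<\Lambda\gamma^2N/256$ **then exit loop**
8. $\qquad X\leftarrow X+\tau Y$
9. **return** the cloud means $b_{v,a}$ of the vectors $b_{o,a}$ whose Gram matrix is $X$

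Line 9 needs no factorization. We store $X$ as a concatenation of scaled matrices $W_tR_t$, and the vectors $b_{o,a}$ are the rows of that concatenation.

### 4.2 Analysis

**Number of iterations.** Put $U_t=W_tW_t^\top$ and $\hat U_t=(W_tR_t)(W_tR_t)^\top$. Call the probe $R_t$ *accurate* if
$$|\hat U_t(i,j)-U_t(i,j)|\le\frac\eta2\big(U_t(i,i)+U_t(j,j)\big)\quad\text{for all }i,j.\tag{3}$$
The identity is accurate. A random $R_t$ is independent of $W_t$. By the Johnson–Lindenstrauss lemma [1], with high probability it preserves the squared norms of all sums and differences of two rows within a factor $1\pm\eta$. Polarization then gives (3). We assume from now on that all probes are accurate.

LEMMA 1. *Let $H$ be symmetric with absolute row sums at most $1$, and let $0<\gamma\le1$. Grow returns $Y\succeq0$ with diagonal entries at most $3$. If some $X^*\succeq0$ with diagonal entries at most $1$ has $\langle H,X^*\rangle\ge\gamma N$, then $\langle H,Y\rangle\ge\gamma^2N/256$.*

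PROOF. We have $\eta\le1/16$. The eigenvalues of $H$ lie in $[-1,1]$, so $A\succ0$. The sets $L_t$ decrease with $t$.

Every row of every $W_t$ has norm at most $1.2$. Indeed, if $i\in L_{t+1}$, then row $i$ of $W_t$ has norm at most $(1-\eta)^{-1/2}$. By induction, row $i$ of $W_{t+1}$ has norm at most $(1-\eta)^{-1/2}+1.2\eta\le1.2$. The remaining rows are zero. Thus an iteration adds less than $2$ to $Y_{ii}$, and adds nothing once $Y_{ii}\ge1$. This proves the diagonal bound, and also $\|W_T\|\le\sqrt{2N}$.

Next we show that more than $\beta N$ indices retire. Suppose otherwise. The entries of $X^*$ lie in $[-1,1]$, so
$$\langle H,P_TX^*P_T\rangle\ge4\beta N-2\beta N=2\beta N.$$
Since $P_TX^*P_T$ has trace at most $N$, some unit vector $u$ supported on $L_T$ has $u^\top Hu\ge2\beta$. Hence $u^\top Au\ge\lambda$, where $\lambda=1+\eta\beta$.

Run the iteration backwards, setting $y_T=u$ and $y_t=P_tAy_{t+1}$. We claim that $y_t^\top Ay_t\ge\lambda\|y_t\|^2$ for every $t$. Suppose this holds for $y=y_{t+1}\ne0$, and put $A_t=P_tAP_t\succeq0$. The vector $y$ is supported on $L_{t+1}\subseteq L_t$. Therefore $y_t=A_ty$ and $y^\top A_ty\ge\lambda\|y\|^2$, which gives $\|y_t\|\ge\lambda\|y\|$. The moments $y^\top A_t^jy$ are log-convex in $j$ by Cauchy–Schwarz, so
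$$\frac{y_t^\top Ay_t}{\|y_t\|^2}=\frac{y^\top A_t^3y}{y^\top A_t^2y}\ge\frac{y^\top A_ty}{y^\top y}\ge\lambda.$$
This proves the claim. It also gives $\|W_T^\top u\|=\sigma\|y_0\|\ge\sigma\lambda^T>\sqrt{2N}$, a contradiction.

Let $U=\sum_{t<T}U_t$. Each retired index contributes at least $1$ to ${\rm tr}\,Y$, so ${\rm tr}\,U\ge\beta N/2$. Since $(H-\beta I)^2\preceq4I$ and $4\eta=\beta$,
$$\|W_{t+1}\|^2\le\|AW_t\|^2\le\|W_t\|^2+2\eta\langle H,U_t\rangle-\eta\beta\,{\rm tr}\,U_t.$$
Summing over $t$ yields $\langle H,U\rangle\ge\frac\beta2{\rm tr}\,U-\frac{\sigma^2N}{2\eta}$. By (3), $|\langle H,Y-U\rangle|\le\eta\,{\rm tr}\,U$. Consequently
$$\langle H,Y\rangle\ge\frac\beta4\cdot\frac{\beta N}2-\frac{\beta^3N}8\ge\frac{\beta^2N}{16}=\frac{\gamma^2N}{256}.\qquad\square$$

Given distributions $\mu_e$, say that vectors $b_{v,a}$ *$\xi$-fit* a constraint $e$ if their Gram matrix on $e$ is entrywise within $\xi$ of $\Psi(\mu_e)$.

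LEMMA 2. *For all $\epsilon,\xi\in(0,1)$ there are constants $K,\tau,\tau'$ for which Solve stops after $O(1)$ iterations with the following guarantee. There are distributions $\mu_e$ with $\sum_e\mu_e(\phi_e)\ge({\rm opt}-\epsilon)m$ such that the returned vectors $(\xi/2)$-fit all but $\epsilon m$ constraints.*

PROOF. We have $F(0)\ge-(1+Kk)m$, and $F(X)\le m$ for $X\succeq0$.

In line 8, $\langle G,Y\rangle\ge cm$ for a constant $c>0$, and the entries of $Y$ lie in $[-3,3]$. By (2), for small enough $\tau$ this step raises $F$ by at least $\tau cm/2$. Put $J=\lceil2(2+Kk)/(\tau c)\rceil$. Using (2) again, choose $\tau'\in(0,1)$ so small that line 4 raises $F$ by at least $\tau'm/(4K)$ whenever the entries of $X$ are bounded by $3\tau J$.

By induction, $F$ increases at every step, line 8 runs at most $J$ times, and the entries of $X$ stay bounded by $3\tau J$. Every step gains $\Omega(m)$, so there are $O(1)$ steps.

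Let $X^*=xx^\top$, where $x\in\{0,1\}^N$ indicates the labels of an optimal assignment. Then $F(X^*)\ge({\rm opt}-1/K)m$. At the exit, Lemma 1 implies $\langle G,X^*\rangle<\Lambda\gamma N=m/(2K)$. Also $\langle G,X\rangle>-m/(2K)$. Concavity gives
$$F(X)\ge F(X^*)-\langle G,X^*-X\rangle\ge({\rm opt}-2/K)m.$$
Let $\mu_e$ attain the maximum in $f_e(X[e])$. Since $\psi(Z)\ge K\|Z\|$, for $K\ge2$ we obtain
$$\sum_e\mu_e(\phi_e)\ge({\rm opt}-2/K)m,\qquad \sum_e\|X[e]-\Psi(\mu_e)\|+\mathcal E(X)\le2m/K.$$

By (1) and Markov's inequality, all but $O(m/(K\xi^2))$ constraints have two properties: $\|X[e]-\Psi(\mu_e)\|\le\xi/10$, and each of their $kq$ vectors is within $\xi/10$ of its cloud mean. Here the hidden constant is absolute. The vectors of such a constraint have squared norm at most $1.1$, so the means $(\xi/2)$-fit it. It remains to take $K$ large. $\square$

**Approximation factor.** We first show that an approximate fit is almost as good as an exact one.

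LEMMA 3. *For every $\epsilon\in(0,1)$ there is $\xi=\xi(\epsilon,k,q)\in(0,1)$ with the following property. If some vectors $\xi$-fit every constraint of an instance $\mathcal J$, then ${\rm sdp}(\mathcal J)\ge\sum_ew_e\mu_e(\phi_e)-\epsilon$.*

PROOF. Hidden constants in this proof depend only on $k$ and $q$. Discard unused variables. Let $p_v$ be the marginal of $v$ in any one of its constraints. Its other marginals are entrywise within $2\xi$ of $p_v$.

Put $c_{v,a}=b_{v,a}-p_v(a)\sum_{a'}b_{v,a'}$. Then $\sum_ac_{v,a}=0$. For variables $u,v$ of a constraint $e$, possibly equal,
$$\langle c_{u,a},c_{v,a'}\rangle=\Pr_{\mu_e}[x_u=a,x_v=a']-p_u(a)p_v(a')\pm O(\xi).\tag{4}$$

Let $\theta=\epsilon/(2k)$ and $p'_v(a)=(1-\theta)p_v(a)+\theta/q$. The map $C(p)={\rm diag}(p)-pp^\top$ is concave in the semidefinite order. Consider
$$D_v=C(p'_v)-(1-\theta)^2\,{\rm Gram}(c_{v,1},\dots,c_{v,q}).$$
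This matrix annihilates the all-ones vector. By concavity and (4), its eigenvalues on the orthogonal complement are at least $\theta/q-O(\xi)$. Thus $D_v\succeq0$ for small $\xi$.

Choose vectors $g_{v,a}$ with Gram matrix $D_v$, using orthogonal spaces for different $v$. Set
$$b'_{v,a}=p'_v(a)\oplus(1-\theta)c_{v,a}\oplus g_{v,a}.$$
The new vectors of $v$ have Gram matrix ${\rm diag}(p'_v)$. Those of a constraint $e$ have Gram matrix $\Psi(\nu)$, for the signed measure
$$\nu(x)=\prod_vp'_v(x_v)+(1-\theta)^2\sum_{u<v}\langle c_{u,x_u},c_{v,x_v}\rangle\prod_{z\ne u,v}p'_z(x_z).$$
Here all variables range over those of $e$. The identity follows by taking marginals and using $\sum_ac_{v,a}=0$.

Obtain $\tilde\mu$ from $\mu_e$ by resampling each coordinate uniformly, independently with probability $\theta$. This multiplies covariances between distinct coordinates by $(1-\theta)^2$. By (4), the entries of $\Psi(\nu-\tilde\mu)$ are $O(\xi)$. Since $\Psi$ is a fixed linear map, there is a signed measure $\zeta$ with entries $O(\xi)$ and $\Psi(\zeta)=\Psi(\nu-\tilde\mu)$.

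Every entry of $\tilde\mu$ is at least $(\theta/q)^k$, so $\mu'_e=\tilde\mu+\zeta$ is nonnegative for small $\xi$. It satisfies $\Psi(\mu'_e)=\Psi(\nu)$, and hence has mass $1$. Thus $(b',\mu')$ is feasible. Each constraint loses at most $k\theta+O(\xi)\le\epsilon$. $\square$

We round by folding [28]. Take $\xi$ from Lemma 3, and let $d$ be a large constant power of four. Let $\Pi$ have $d$ rows and four-wise independent entries $\pm1/\sqrt d$. Let $\hat b_{v,a}$ be the point nearest to $\Pi b_{v,a}$ in a fixed finite $(\xi/20)$-net of the radius-$2$ ball of $\mathbb R^d$. Give the variables pairwise independent uniform colors in $[d]$.

The *type* of $v$ consists of its color and its vectors $\hat b_{v,a}$. There are $O(1)$ types, and the random seed has $O(\log n)$ bits.

LEMMA 4. *With probability at least $1/2$ over the seed, some assignment that is constant on each type has value at least $\alpha_{\rm SDP}\cdot{\rm opt}-4\epsilon$.*

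PROOF. Consider a constraint that is $(\xi/2)$-fitted. Each of its projected inner products is unbiased and has variance $O(1/d)$. Except with probability $O(1/(d\xi^2))$, all of them change by at most $\xi/4$ and the $k$ colors are distinct. The projected vectors then lie in the radius-$2$ ball. Moving to the net changes each inner product by at most $\xi/5$, so the vectors $\hat b$ $\xi$-fit the constraint.

For large $d$, Markov's inequality shows that with probability at least $1/2$, at least $(1-2\epsilon)m$ constraints are $\xi$-fitted and have distinct colors. Keep these constraints and identify variables of equal type. The result is an instance of $\Gamma$, fitted by $\hat b$.

The kept constraints have $\sum\mu_e(\phi_e)\ge({\rm opt}-3\epsilon)m$. By Lemma 3 and the definition of $\alpha_{\rm SDP}$, some assignment to the types satisfies at least $\alpha_{\rm SDP}({\rm opt}-4\epsilon)m$ of them. $\square$

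### 4.3 Realizations in scalable models

**MapReduce.** Matrices are stored as lists of entries, so a row need not fit on one machine.

LEMMA 5. *Let $\rho\ge1$ satisfy $\Delta^\rho\le n^{\delta/3}$. Suppose the ball of radius $\rho$ around every index is given. Then Solve takes $O(1+(\log n)/\rho)$ rounds. Its total memory is $N\Delta^{2\rho}\,{\rm polylog}\,n$ with random probes, and polynomial with identity probes.*

PROOF. Outside Grow, we need only the entries of $X$ and $Y$ on the diagonal and on the index graph, together with a few sums. These take $O(1)$ rounds per iteration. Since $T=O(\log n)$, it suffices to execute $\rho$ steps of Grow in $O(1)$ rounds.

Draw all probes at the start. Before step $t$, we hold the diagonal of $Y$ and the matrices $W_tR_s$ for all $s\ge t$. Put $C_t=I$ and $C_{s+1}=P_{s+1}AC_s$, so that $W_s=C_sW_t$.

The *data* of a ball consist of:

- its entries of $H$;
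- its current diagonal entries of $Y$;
- the inner products among its rows of $W_tR_s$, for $t\le s<t+\rho$.

We claim that row $i$ of $C_s$ is supported on the ball of radius $s-t$ around $i$, and is determined by the data of that ball. This is clear for $s=t$. The rows $i$ of $C_t,\dots,C_s$ and the inner products determine every increment of $Y_{ii}$ through step $s$. They therefore determine whether $i\in L_{s+1}$. Row $i$ of $C_{s+1}$ is then either zero or a known combination of the rows of $C_s$ at $i$ and its neighbors. The claim follows by induction.

Compute the data of all balls by aggregation. The data of one ball occupy $\Delta^{2\rho}\,{\rm polylog}\,n$ words and fit on a machine. That machine computes its center's rows of $C_t,\dots,C_{t+\rho}$. Sparse matrix products then give the new factors $W_sR_s=C_sW_tR_s$ and the matrices $W_{t+\rho}R_s=C_{t+\rho}W_tR_s$. All of this takes $O(1)$ rounds within the stated memory. $\square$

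Finite precision suffices. Replace each $\nabla f_e$ by a symmetric dyadic matrix within a small constant error. In Lemma 2, the gradient is paired only with $X$, $Y$, and $X^*$, whose entry bounds can be fixed before this error is chosen. The proof thus changes only in its constants. Decrease the parameters so that $\gamma$, $\sqrt\tau$, and $\sqrt{1-\tau'}$ are dyadic, and let the number of random probe columns be a power of four. Every number in Grow is then an exact dyadic rational with $O(\log n)$ bits.

THEOREM 6. *For every $\Gamma$ and all constants $\alpha<\alpha_{\rm SDP}$ and $\delta\in(0,1)$, there is an $\alpha$-approximation with local memory $O(n^\delta)$ that takes $O(\log\log n)$ rounds. On inputs with $m$ constraints, it uses total memory $O(m)+n^{1+o(1)}$ and succeeds with high probability. With polynomial total memory it can be made deterministic.*

PROOF. Take $\rho=\lceil\log n/\log\log n\rceil$, so that $\Delta^\rho=n^{o(1)}$. Collect the balls by doubling their radius $O(\log\rho)$ times [23]. Lemma 5 then runs Solve in $O(\log\log n)$ rounds. In the randomized algorithm $N=O(n)$, which gives the memory bound. We cap the number of iterations at the bound of Lemma 2, in case a probe is inaccurate.

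For a given rounding seed, count the constraints by their predicate and the types of their variables. This table has constant size, so one machine finds the best assignment to the types. Try $O(\log n)$ random seeds in parallel, or all seeds in the deterministic algorithm, and keep the best result.

By Lemma 4, the value on the original instance $\mathcal I$ is at least $\alpha_{\rm SDP}\,{\rm opt}(\mathcal I)-6\epsilon$. Since ${\rm opt}(\mathcal I)\ge q^{-k}$, a small enough $\epsilon$ gives ratio $\alpha$. $\square$

**Adaptive MapReduce.** In the model of [7], machines query a distributed hash table during a round. They can explore balls of radius $\rho=\lfloor(\delta/3)\log_\Delta n\rfloor$ directly. Lemma 5 then gives every ratio below $\alpha_{\rm SDP}$ in $O(1)$ rounds, with polynomial total memory.

### 4.4 Below the LP ratio

THEOREM 7. *For every constant $\alpha<\alpha_{\rm LP}$, Theorem 6 holds with $O(1)$ rounds.*

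PROOF. Work with the unweighted instance. For distributions $p=(p_v)$, define
$$g_e(p)=\max_\mu\Big\{\mu(\phi_e)-\sum_j\|\mu^{(j)}-p_{v_{e,j}}\|_1\Big\},$$
where $\mu^{(j)}$ is the $j$th marginal. The function $g=\frac1m\sum_eg_e$ is concave, and its maximum is at least ${\rm opt}$.

Let $d_v$ be the number of occurrences of $v$ divided by $m$, and use the squared norm $\sum_vd_v\|p_v\|_2^2$. The domain has diameter at most $\sqrt{2k}$. A supergradient is obtained by averaging, at each variable, supergradients of its constraints. Its entries lie in $[-1,1]$, so its norm is at most $\sqrt{kq}$.

After $J$ steps of projected supergradient ascent, the average iterate is within $k\sqrt{2q/J}$ of the maximum [8, Theorem 3.2]. Projection acts separately on each variable, so a step takes $O(1)$ rounds. Take $J=O(1)$ steps and round each $p_v$ to a fixed finite net. We obtain $\hat p$ with $g(\hat p)\ge{\rm opt}-2\epsilon$.

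Each constraint has a distribution with marginals exactly $\hat p$ and value at least $g_e(\hat p)$. To construct it, start with a maximizing $\mu$ and couple each marginal optimally to its target.

Let the type of $v$ be $\hat p_v$ together with a random color as before. With probability at least $1/2$, all but $\epsilon m$ constraints have distinct colors. Folding these constraints gives an LP solution of unnormalized value at least $({\rm opt}-3\epsilon)m$. So some assignment to the types has value at least $\alpha_{\rm LP}({\rm opt}-3\epsilon)$. Find it as in Theorem 6. $\square$

## 5. LOWER BOUNDS

We now show that any algorithm that beats the LP can multiply permutations. In this section, $N$ is the number of points being permuted.

### 5.1 Lifts

The *incidence graph* of an unweighted instance $\mathcal J$ joins each constraint to its variables. An *$M$-lift* $\omega$ assigns a permutation $\omega_{xy}$ of $[M]$ to each oriented edge, with $\omega_{yx}=\omega_{xy}^{-1}$.

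A lift defines an instance with $M$ copies of every variable and constraint. Constraint $(e,i)$ applies $\phi_e$ to the variables $(v,\omega_{ev}(i))$, where $v$ runs over the variables of $e$.

A lift is *even* if all its permutations are even. The *trivial* lift uses only the identity, and its optimum is ${\rm opt}(\mathcal J)$. Two lifts are *equivalent* if $\omega'_{xy}=g_y\omega_{xy}g_x^{-1}$ for some permutations $g_x$. Equivalent lifts differ only in the names of the copies.

LEMMA 8. *Fix an instance $\mathcal I_0$ and $\epsilon>0$. There is an integer $Q$ such that, for every large $h$, some unweighted instance $\mathcal J$ with $\Theta(h)$ variables and constraints has the following properties.*

*(a) Its incidence graph has girth $\Omega(\log h)$.*

*(b) ${\rm opt}(\mathcal J)\le{\rm opt}(\mathcal I_0)+\epsilon$.*

*(c) For every multiple $M$ of $2Q$, some even $M$-lift has optimum at least ${\rm lp}(\mathcal I_0)-\epsilon$. If ${\rm lp}(\mathcal I_0)=1$, this optimum is $1$.*

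PROOF. Fix a rational optimal LP solution $(p,\mu)$ of $\mathcal I_0$, with common denominator $Q$. Make $h$ clones of each variable. Draw $Ch$ constraints independently, for a large constant $C$. Each is obtained by choosing a constraint of $\mathcal I_0$ by weight and then an independent uniform clone of each of its variables. Clones and sampled constraints inherit their distributions from $(p,\mu)$.

Fix an assignment to the clones. Reading each variable from a random clone gives a random assignment of $\mathcal I_0$. Hence a sampled constraint is satisfied with probability at most ${\rm opt}(\mathcal I_0)$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the sample has optimum at most ${\rm opt}(\mathcal I_0)+\epsilon/2$ and inherited LP value at least ${\rm lp}(\mathcal I_0)-\epsilon/2$.

The expected number of cycles through exactly $j$ constraints is at most $(Ch)^jk^{2j}h^{-j}=(Ck^2)^j$. The sum over $j\le\log h/(2\log(Ck^2))$ is $O(\sqrt h)$. Fix an outcome that satisfies both value bounds and has $o(h)$ such cycles. Delete one constraint from each of these cycles. Values change by $o(1)$, which proves (a) and (b).

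For (c), take $Q$ copies of each variable $v$ of $\mathcal J$, and give label $a$ to $Qp_v(a)$ of them. Take $Q$ copies of each constraint $e$, and give the tuple $x\in[q]^k$ to $Q\mu_e(x)$ of them. The marginal conditions let us match the copies along each edge so that labels and tuples are consistent.

In the resulting $Q$-lift, the labels attain the inherited LP value. This value is $1$ if ${\rm lp}(\mathcal I_0)=1$. Finally, a disjoint union of an even number of copies of this lift is even. $\square$

### 5.2 Hiding a product in a lift

The next theorem uses nothing about the predicates or the optimum.

THEOREM 9. *Let $\mathcal J$ have size ${\rm poly}(N)$ and an incidence graph of girth greater than $2D+1$, where $D\ge10$. Let $N+2\le M\le{\rm poly}(N)$, and let $\omega^0,\omega^1$ be even $M$-lifts. Suppose an $r$-round algorithm with ${\rm poly}(N)$ machines of memory $S\ge N^{\Omega(1)}$ accepts*

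- *every lift equivalent to $\omega^1$ with probability at least $2/3$, and*
- *every lift equivalent to $\omega^0$ with probability at most $1/3$.*

*Then the product of $\ell=\lfloor(D-6)/4\rfloor$ permutations of $[N]$ can be computed with high probability in $r+O(1)$ rounds, on ${\rm poly}(N)$ machines of memory $O(S)$.*

PROOF. Given a lift $\omega$, rename its copies by independent uniform permutations $g_x$. Sort the resulting instance by the new names and run the algorithm. Let $p(\omega)$ be the acceptance probability. It depends only on the equivalence class of $\omega$, and $p(\omega^1)-p(\omega^0)\ge1/3$. Sorting random keys implements the renaming in $O(1)$ rounds, with arbitrarily small inverse polynomial error.

*A noticeable rewiring.* Every even permutation of $[M]$ is a product of at most $M$ three-cycles. We can therefore pass from $\omega^0$ to $\omega^1$ in ${\rm poly}(N)$ steps, each multiplying the permutation of one edge on the left by a three-cycle. So there are a lift $\omega$, an oriented edge $xy$, and a three-cycle $\kappa$ with
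$$|p(\omega[\kappa])-p(\omega)|\ge1/{\rm poly}(N).\tag{5}$$
Here $\omega[z]$ denotes $\omega$ with $\omega_{xy}$ replaced by $z\omega_{xy}$.

*Spreading a word over a tree.* Delete the edge $xy$ and consider the nodes within distance $D$ of $y$. By the girth assumption, they induce a tree that does not contain $x$. Root this tree at $y$. Renaming copies at its other nodes makes every tree permutation the identity. This does not affect $\omega_{xy}$ or (5), so assume it has been done.

Given permutations $z_1,\dots,z_D$, form a lift $\omega'$ from $\omega$ by writing $z_j$ on every tree edge directed from depth $j-1$ to depth $j$. We claim that
$$\omega'\text{ is equivalent to }\omega[z_D\cdots z_1].\tag{6}$$

To see this, set $g_u=z_D\cdots z_{j+1}$ at each node $u$ of depth $j<D$, and use the identity at all other nodes. A tree edge entering depth $j$ then carries
$$(z_D\cdots z_{j+1})\,z_j\,(z_D\cdots z_j)^{-1}={\rm id}.$$
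The edge $xy$ carries $z_D\cdots z_1\omega_{xy}$. No other edge touches a node of depth less than $D$. This proves (6). Building $\omega'$ requires only copying and inverting the tables $z_j$, so it takes $O(1)$ rounds.

*Choosing the word.* Let $\pi=\pi_\ell\cdots\pi_1$ be the desired product. Extend its factors to fix the points of $[M]\setminus[N]$. For $i,j\in[N]$, consider
$$\chi=\Big(\pi\,(i\ \ N{+}1)\,\pi^{-1}\,(j\ \ N{+}2)\Big)^2=\Big((\pi(i)\ \ N{+}1)\,(j\ \ N{+}2)\Big)^2.$$
If $\pi(i)\ne j$, the two transpositions are disjoint and $\chi={\rm id}$. If $\pi(i)=j$, then $\chi$ is a three-cycle that depends only on $j$. Fix a permutation $a_j$ that conjugates this three-cycle to $\kappa$.

The expression $a_j\chi a_j^{-1}$ is a word of $4\ell+6\le D$ letters. Each letter is an input permutation, its inverse, or a permutation known in advance. Pad the word with identities and build $\omega'$ from it. By (6),
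$$p(\omega')=\begin{cases}p(\omega[\kappa])&\text{if }\pi(i)=j,\\ p(\omega)&\text{otherwise.}\end{cases}$$

By (5), polynomially many independent runs distinguish the two cases with high probability. Perform these runs for all pairs $(i,j)$ in parallel. The objects $\mathcal J,\omega,xy,\kappa$ and the decision threshold do not depend on the input, so they are built into the machines' programs. $\square$

### 5.3 The threshold and the equivalence

COROLLARY 10. *Let $\alpha>\alpha_{\rm LP}$ and $0<\delta<\delta'<1$. Suppose $\Gamma$ has an $\alpha$-estimator with local memory $O(n^\delta)$ and $r(n)\ge1$ rounds. Then, for large $N$, Compose can be solved with high probability with local memory $O(N^{\delta'})$ in $O(r(n))$ rounds, for some $n\in[N,N^2]$.*

PROOF. Choose $\mathcal I_0$ and $\epsilon$ so that
$$s:={\rm opt}(\mathcal I_0)+\epsilon<\alpha\,({\rm lp}(\mathcal I_0)-\epsilon).$$
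Apply Lemma 8 with $h=\lceil N^\lambda\rceil$, where $\lambda=\min\{1/2,\delta'/\delta-1\}$. Let $M$ be the least multiple of $2Q$ that is at least $N+2$. The $M$-lifts have $n=\Theta(N^{1+\lambda})$ variables, so $n^\delta=O(N^{\delta'})$.

Accept when the estimate exceeds $s$. This test separates the lift of Lemma 8(c) from the trivial lift, as Theorem 9 requires. We can therefore multiply $\Omega(\log N)$ permutations in $O(r(n))$ rounds. A constant number of such multiplications solves Compose. $\square$

THEOREM 11. *Assume the cycle conjecture. For every $\Gamma$ and all constants $\alpha>\alpha_{\rm LP}$ and $\delta\in(0,1)$, no $\alpha$-estimator, and hence no $\alpha$-approximation, runs in $o(\log\log n)$ rounds on polynomially many machines of memory $O(n^\delta)$.*

PROOF. Otherwise Corollary 10 solves Compose in $o(\log\log N)$ rounds with local memory $O(N^{\delta'})$, for some $\delta'<1$.

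Take an instance of the cycle problem on $n$ nodes. Let $\pi$ permute its $N=2n$ oriented edges by sending $(u,v)$ to $(v,w)$, where $w$ is the other neighbor of $v$. The graph consists of two cycles exactly when $\pi^{n/2}={\rm id}$.

Write $n/2$ in base $b=\lfloor(\log_2N)/2\rfloor$ and evaluate this power by Horner's rule. There are $O(\log n/\log\log n)$ digits. Each requires one product of at most $2b$ permutations, which is one call to Compose. The total is $o(\log n)$ rounds, contradicting the conjecture. $\square$

Let $r(n)\ge1$ be nondecreasing with $r(n^2)=O(r(n))$. Call a problem *$r$-scalable* if, for every $\delta\in(0,1)$, it has a randomized $O(r(n))$-round algorithm on polynomially many machines of memory $O(n^\delta)$.

THEOREM 12. *For every such $r$, every $\Gamma$, and every constant $\alpha$ with $\alpha_{\rm LP}<\alpha<\alpha_{\rm SDP}$, finding an $\alpha$-approximation is $r$-scalable if and only if Compose is $r$-scalable.*

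PROOF. Corollary 10 gives the forward direction. For the converse, put $\rho=\lfloor(\delta/3)\log_\Delta n\rfloor$. By Lemma 5 and the proof of Theorem 6, everything except collecting the balls of radius $\rho$ takes $O(1)$ rounds.

Give each index $\Delta$ ports, numbered modulo $\Delta$, and attach its edges to distinct ports. For $a\in\mathbb Z_\Delta$, define a permutation $\pi_a$ of all ports. It first adds $a$ to the port number, and then crosses the edge at the new port if there is one.

Consider all products of at most $\rho$ of these permutations. The images of port $0$ of index $i$ under these products are located at exactly the indices of the ball around $i$. There are at most $\Delta^{\rho+1}$ products.

Pad the set of ports to at least $n$ points and compute all the products in parallel using Compose. Reduce the error probability by taking entrywise majorities over independent runs. This takes $O(r({\rm poly}(n)))=O(r(n))$ rounds. $\square$

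### 5.4 Correlation clustering on general graphs

Let $\Gamma_q$ consist of equality and inequality on $[q]$. A weighted signed graph is an instance of $\Gamma_q$; call its optimum ${\rm opt}_q$. Let ${\rm agree}$ be the largest fraction of agreements with any number of clusters. Giving each cluster a random label in $[q]$ shows that
$$(1-1/q)\,{\rm agree}\le{\rm opt}_q\le{\rm agree}.\tag{7}$$
Define $\alpha_{\rm CC}=\sup_q(1-1/q)\,\alpha_{\rm SDP}(\Gamma_q)$.

A basic SDP solution gives unit vectors $\bigoplus_ab_{v,a}$. Their inner product on an edge $e=uv$ is $\Pr_{\mu_e}[x_u=x_v]$. The rounding of Charikar, Guruswami, and Wirth [10] makes at most eight clusters. For a pair with inner product $t\in[0,1]$, it joins the pair with probability at least $0.7664\,t$ and separates it with probability at least $0.7664\,(1-t)$. Hence $\alpha_{\rm SDP}(\Gamma_q)\ge0.7664$ for $q\ge8$, and $\alpha_{\rm CC}>0.766$.

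COROLLARY 13. *Consider maximizing agreements on general weighted signed graphs, with a constant ratio $\alpha$.*

*(a) If $\alpha<\alpha_{\rm CC}$, the round and memory bounds of Theorem 6 hold.*

*(b) If $\alpha>1/2$ and the cycle conjecture holds, the lower bound of Theorem 11 holds for $\alpha$-approximation. It does so even on simple unweighted graphs promised to have a clustering with no disagreements.*

*(c) If $1/2<\alpha<\alpha_{\rm CC}$, the equivalence of Theorem 12 holds.*

PROOF. Part (a), and the reduction to Compose in (c), follow from (7) for a suitable $q$.

For the remaining claims, let $\mathcal I_0$ consist of one equality and one inequality on the same two variables, each of weight $1/2$. Its optimum is $1/2$, and uniform marginals give LP value $1$. Choose $q$ and $\epsilon$ with $(1/2+\epsilon)/(1-1/q)<\alpha$, and apply Lemma 8.

All lifts are simple graphs, by the girth bound. The lift of Lemma 8(c) has a clustering with no disagreements. By (7), the trivial lift has ${\rm agree}<\alpha$. Run the algorithm, and accept if its clustering agrees with at least an $\alpha$ fraction of the edges. This test satisfies the hypothesis of Theorem 9. The proofs of Corollary 10 and Theorem 11 now apply unchanged. $\square$

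## 6. CONCLUSIONS

Under the cycle conjecture, the basic LP marks the limit of constant-round MapReduce with memory $n^\delta$ per machine, for every maximum CSP of fixed arity and alphabet. Any constant improvement rules out $o(\log\log n)$ rounds, and $O(\log\log n)$ rounds already give every ratio below that of the basic SDP.

Several questions remain. Our theorems do not settle the endpoint ratios $\alpha_{\rm LP}$ and $\alpha_{\rm SDP}$ in general. The constants, especially those of the generic rounding, are too large for direct use, and we have not run experiments. Finally, on sparse graphs our total memory is $n^{1+o(1)}$. We do not know whether linear total memory allows any constant ratio above $1/2$ for agreements in $O(\log\log n)$ rounds.
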